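# The Price of Beating Momentum in Distributed Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed aggregative optimization the agents interact only through a $d$-dimensional aggregate. One may therefore hope that, for small $d$, local computation can replace most of the communication used by momentum methods. This paper determines the price of that replacement. On every connected graph of diameter $\Delta$, with condition number $\kappa$ and $Q$ first-order oracle calls per agent, the number of rounds needed for relative accuracy $\varepsilon$ is of order
$$\Delta\sqrt\kappa\;Q^{-\Theta(1/d)}\log(1/\varepsilon),$$
in a parameter range specified below. The lower bound holds for all randomized algorithms, with messages of any size, even when every local cost is convex. The upper bound is attained by a new algorithm. In particular, for polynomial oracle budgets, Nesterov's acceleration is optimal exactly when $d$ is at least of order $\log\kappa$.

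## I. Introduction

The number of communication rounds is the usual measure of cost in distributed optimization. For smooth and strongly convex consensus problems, lower bounds and accelerated algorithms meet at order $\sqrt\kappa\log(1/\varepsilon)$ times a network factor [1]–[3]. Lower bounds of this type are also known for data partitioned by features [4], for coupled affine constraints [5], [6], and for problems in which only the sum is strongly convex [7].

Li, Xie and Hong [8] introduced distributed aggregative optimization and the gradient tracking method DAGT. Here each agent has a private decision variable, and its cost also depends on an aggregate of all decisions. The aggregation maps may be nonlinear, and only the total cost is assumed convex. Liu, Chen, Cai and Xu [9] added heavy-ball and Nesterov momentum. They proved linear convergence of the resulting methods, DAGT-HB and DAGT-NES, and observed a numerical speed-up.

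Their work raises the question of how far this problem can be accelerated. The existing lower bounds do not answer it. They split a chain-like quadratic among the agents, so the coupling has dimension at least of order $\sqrt\kappa$. They also restrict the algorithm to linear-span or similar operations. The aggregative model, in contrast, is meant for aggregates of small dimension, and in small dimension cutting-plane methods normally depend only logarithmically on $\kappa$ [10]. This suggests that momentum could be far from optimal.

We show that with nonlinear aggregation, any large gain over momentum is exponentially expensive in $d$. The contributions are as follows.

1. We prove a round lower bound for every graph and every randomized algorithm (Theorem 1). It gives $\Omega(\Delta\sqrt\kappa\log(1/\varepsilon))$ already for $d=O(\log(Q\kappa))$. We know of no earlier lower bound polynomial in $\kappa$, against unrestricted algorithms, for aggregates of logarithmic dimension.
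2. We give an algorithm that saves a factor of order $Q^{1/(400d)}$ in rounds over Nesterov's method, whatever the dimensions of the private variables (Theorem 2).
3. The two bounds match up to the constant in the exponent. For polynomial $Q$, they locate the threshold for the optimality of momentum at $d\asymp\log\kappa$ (Corollary 2).

The lower bound builds on Nemirovski's maximum of shifted functions [11] and its use for smooth problems [12]. Random subspaces and bounded retractions are used as in [13], the comparison with truncated oracles follows [14], and the alternation of secrets is a form of pointer chasing [15]. The new ingredient is an exact cancellation that routes a long smooth convex chain through a few aggregate coordinates. The algorithm combines state trimming [16], enumeration of aggregate values [17], and the outer loop of Monteiro and Svaiter [18].

Section II states the model. Section III proves the lower bound, Section IV presents the algorithm, and Section V concludes.

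## II. Preliminaries and Problem Setup

### A. Basic Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $a_+=\max\{a,0\}$. The partial gradients of a function of $(x,u)$ are $\nabla_1$ and $\nabla_2$. For a vector-valued map, $\nabla$ is the transposed Jacobian. The letters $c,C$ and the notation $O(\cdot)$ stand for positive absolute constants, which may change from line to line.

### B. Graph Theory

The agents are the vertices of an undirected graph $\mathcal G$ on $\{1,\dots,N\}$, with $N\ge2$ and diameter $\Delta$. In one round, each agent may send an arbitrary message to each neighbor. A sum of local quantities can thus be made known to all agents in $\Delta$ rounds.

### C. Problem Formulations

We study
$$\min_x\ f(x)=\sum_{i=1}^N f_i(x_i,u(x)),\qquad u(x)=\sum_{i=1}^N\phi_i(x_i)\in\mathbb R^d,\tag{1}$$
where $x_i\in\mathbb R^{n_i}$ and all $f_i,\phi_i$ are continuously differentiable. Let $f^*$ be the optimal value. Put $G(x,u)=\sum_if_i(x_i,u)$ and $s(x)=\nabla_2G(x,u(x))$, so that
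$$\nabla f(x)=\nabla_1G(x,u(x))+\nabla u(x)s(x).$$

**Assumption 1:** $\mathcal G$ is connected.

**Assumption 2:** $f$ is $m$-strongly convex and $\nabla f$ is $L$-Lipschitz. We write $\kappa=L/m$.

**Assumption 3:** $\|\nabla_2G(x,u)-\nabla_2G(x',u')\|\le L(\|x-x'\|+\|u-u'\|)$.

**Assumption 4:** Each $\phi_i$ is $\ell_i$-Lipschitz, and $\sum_i\ell_i^2\le1$.

In [9] the aggregate is an average, and the three Lipschitz constants are $L_1,L_2,L_3$. Replace $\phi_i$ there by $\phi_i/(\sqrt NL_3)$ and $f_i(x_i,u)$ by $f_i(x_i,L_3u/\sqrt N)$. This gives Assumptions 2–4 with $L=\max\{L_1,L_2L_3,L_2L_3^2\}$.

**Definition 1 (algorithm):** An oracle call of agent $i$ at an arbitrary point $(x_i,u)$ returns the values and first derivatives of $f_i$ and $\phi_i$. At each time $0,1,2,\dots$, the agents may make adaptive calls and perform arbitrary computations. One round separates consecutive times. The agents share a random seed and know $\mathcal G,m,L$ and all dimensions. Each agent makes at most $Q\ge1$ calls in total, and agent $i$ finally outputs $x_i$.

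**Definition 2 (round complexity):** $R=R(\mathcal G,\kappa,d,Q,\varepsilon)$ is the least number of rounds in which some algorithm achieves
$$f(x)-f^*\le\varepsilon\,(f(0)-f^*)$$
with probability at least $1/2$ on every problem satisfying Assumptions 1–4. The dimensions $n_i$ are arbitrary.

Three standard lemmas are needed. The first is the chain rule.

**Lemma 1:** Let $H$ be smooth and possibly vector-valued. Let $b>0$ and $y$ depend smoothly on a real parameter, and put $\bar y=y/b$. Then
$$(bH(\bar y))'=b'H+DH[y'-\bar yb'],$$
$$(bH(\bar y))''=b''H+DH[y''-\bar yb'']+b^{-1}D^2H[y'-\bar yb',\,y'-\bar yb'].$$

**Lemma 2:** A ball of radius $a$ in $\mathbb R^d$ contains a $\delta$-net with at most $(1+2a/\delta)^d$ points. For $k\ge2$ and $0<\theta<1$, the unit sphere of $\mathbb R^k$ contains at least $\theta^{-(k-1)}$ points at mutual distances at least $\theta$.

*Proof:* The first claim is the usual volume bound. For the second, take a maximal $\theta$-separated set. The $\theta$-balls around its points cover the sphere, so their projections cover the unit ball of $\mathbb R^{k-1}$. Compare volumes. ∎

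**Lemma 3** (after [18]): Let $\lambda>0$, $a_k=k/(2\lambda)$, $A_k=k(k+1)/(4\lambda)$ and $v^0=x^0$. For $k\ge1$, put $y^k=(A_{k-1}x^{k-1}+a_kv^{k-1})/A_k$. Choose $x^k$ so that $(x,y)=(x^k,y^k)$ satisfies
$$\|\nabla f(x)+\lambda(x-y)\|\le\lambda\|x-y\|,\tag{2}$$
and put $v^k=v^{k-1}-a_k\nabla f(x^k)$. Then $f(x^k)-f^*\le\frac12(f(x^0)-f^*)$ for $k\ge\sqrt{8\lambda/m}$.

*Proof:* See Appendix A. ∎

## III. The Lower Bound

Label two agents at distance $\Delta$ as 1 and 2. The hard objective is a chain of stages. To pass stage $j$, agent 1 must point a block of its variable almost exactly along a secret vector $v_j$. Its own oracle reveals only another secret vector, $w_j$. The cost of agent 2 has a narrow bump in direction $w_j$, and the shape of that bump reveals $v_j$. Each stage therefore takes a round trip.

Fix integers $k\ge2$, $T\ge3$ and $T<J\le T^2$, and a number $\theta\in(0,1)$. Put
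$$\eta=\frac{\theta^2}{64},\qquad m=\frac{\eta^2}{200T^2},\qquad \sigma_j=\Big(1-\frac1T\Big)^j.$$
Let $\mathcal W$ be a $\theta$-separated set of unit vectors in $\mathbb R^k$. Take any $v_1,\dots,v_J\in\mathcal W$ and distinct $w_1,\dots,w_J\in\mathcal W$.

*The chain.* Let $S=1-\eta-\eta S_0$, where the random variable $S_0$ has a fixed $C^\infty$ density supported in $[0,1]$. Put $\Psi(\xi)=\mathbb E(S-\xi)_+$. Then $-\Psi'(\xi)=\Pr(S>\xi)$, and $\Psi''$ is the density of $S$. This density is $O(\eta^{-2})$-Lipschitz, so integrating it to the right of $\xi$ gives
$$\Psi''(\xi)\le C\eta^{-1}\sqrt{-\Psi'(\xi)}.\tag{3}$$

For $z=(z_1,\dots,z_J)\in(\mathbb R^k)^J$, define
$$b_j=\sqrt{\sigma_j^2+\|z_j\|^2},\qquad g_j=5T\sigma_j+Sb_j-v_j^\top z_j,$$
$$F_0=-T,\qquad F_j=\mathbb E\max\{F_{j-1},g_j\}.$$
The expectation over $S$ is taken at each step, so every $F_j$ is a deterministic smooth convex function of $z$. With
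$$t_j=F_{j-1}-5T\sigma_j,\qquad \xi_j=\frac{t_j+v_j^\top z_j}{b_j},\qquad \pi_j=-\Psi'(\xi_j),$$
we have $F_j-F_{j-1}=b_j\Psi(\xi_j)\ge0$ and $\pi_j=\Pr(g_j>F_{j-1})$. The chain is the function
$$\Phi=\sum_{j=1}^J\sigma_jb_j\Psi(\xi_j)=\sum_{j=1}^J\frac{\sigma_j}{T}F_j+\sigma_{J+1}F_J-\sigma_1F_0.\tag{4}$$
The first expression shows that $\Phi\ge0$, and the second that $\Phi$ is convex.

*The aggregate.* Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Fix a nondecreasing $C^\infty$ function $\gamma$ with $\gamma(t)=-2$ for $t\le-2$ and $\gamma(t)=t$ for $t\ge-1$. Put
$$e_l=\big(1-\chi(10\|z_l\|/\sigma_l-1)\big)z_l,\qquad e_{>j}=(e_{j+1},\dots,e_J),\qquad \tau_j=b_j\gamma(t_j/b_j),$$
$$\omega_j=\chi\Big(\frac{t_j}{b_j}-3\Big)\,\chi\Big(4+\frac{v_j^\top z_j/b_j-1}{\eta}\Big)\,\chi\Big(\frac{16\|e_{>j}\|^2}{\eta^2b_j^2}\Big),$$
$$p(z)=\sum_{j=1}^J\omega_j\,(b_jw_j,\ z_j,\ \tau_j)\in\mathbb R^{2k+1}.\tag{5}$$

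*The bumps.* For $q=(a,y,\tau)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$, put $\beta_j=\sqrt{\sigma_j^2+\|y\|^2}$ and
$$h_j(q)=\sigma_j\beta_j\,\chi\Big(\frac{25\|a/\beta_j-w_j\|^2}{\theta^2}\Big)\,\chi\Big(-\frac\tau{\beta_j}-2\Big)\,\Psi\Big(\frac{\tau+v_j^\top y}{\beta_j}\Big),\tag{6}$$
$$h(q)=C_0\eta^{-1}\sqrt{1+\|q\|^2}+\sum_{j=1}^Jh_j(q).\tag{7}$$
On the support of $h_j$ we have $\|a/\beta_j-w_j\|\le\theta/5$, and hence
$$a\neq0,\qquad \big\|a/\|a\|-w_j\big\|\le2\theta/5.\tag{8}$$
In particular, these supports are pairwise disjoint.

*The hard problem.* Let $U=(U_1,\dots,U_J)\in\mathbb R^{n_1\times kJ}$ have orthonormal columns. Put
$$\Lambda=C_1/\eta,\qquad \varrho=C_2/m,\qquad z(x_1)=\chi(\|x_1\|/\varrho-1)\,U^\top x_1.$$
For $i\ne1$, let $n_i=1$ and $\phi_i=0$. For $i\ne2$, let $f_i(x_i,u)=m\|x_i\|^2$. Writing $z=z(x_1)$ and $u=(\tilde u,u_0)\in\mathbb R^{2k+1}\times\mathbb R$, set
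$$\begin{aligned}\phi_1(x_1)&=\Lambda^{-1}\big(p(z),\ \eta[\Phi(z)-h(p(z))]\big),\\ f_2(x_2,u)&=mx_2^2+h(\Lambda\tilde u)+\Lambda u_0/\eta.\end{aligned}\tag{9}$$
The two occurrences of $h$ cancel in (1), leaving
$$f(x)=m\|x\|^2+\Phi(z(x_1)).\tag{10}$$

### A. Auxiliary Results

We first show that the smoothness of the chain does not deteriorate with its length.

**Lemma 4:** The functions $F_j$ and $\Phi$ are 2-Lipschitz. Moreover, $\|\nabla^2\Phi\|\le C/\eta$ and $\|\nabla^2F_j\|\le C/(\eta\sigma_J)$.

*Proof:* Let primes denote derivatives along a unit vector $\zeta=(\zeta_1,\dots,\zeta_J)$. Since $|g_j'|\le2\|\zeta_j\|$, Jensen's inequality gives
$$(F_j')^2\le(1-\pi_j)(F_{j-1}')^2+4\pi_j\|\zeta_j\|^2.$$
Summing these inequalities yields
$$(F_j')^2+\sum_{l\le j}\pi_l(F_{l-1}')^2\le4.\tag{11}$$
Together with (4), this proves the Lipschitz claims.

By Lemma 1, $F_j''=(1-\pi_j)F_{j-1}''+\Gamma_j$, where
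$$\Gamma_j=\big(\Psi(\xi_j)-\xi_j\Psi'(\xi_j)\big)b_j''+\frac{\Psi''(\xi_j)}{b_j}\big(F_{j-1}'+v_j^\top\zeta_j-\xi_jb_j'\big)^2.$$
Here $\Psi(\xi)-\xi\Psi'(\xi)=\mathbb E[S\mathbf 1_{S>\xi}]\in[0,1]$ and $0\le b_j''\le\|\zeta_j\|^2/\sigma_j$.

Put $r_j=t_j/\sigma_j$. If $\Psi''(\xi_j)\ne0$, then $0<\xi_j<1$. In that case $|t_j|\le2b_j$, and so $\sigma_j^2/b_j^2\le5/(1+r_j^2)$. By (3) and the arithmetic–geometric mean inequality,
$$0\le\sigma_j\Gamma_j\le\|\zeta_j\|^2+\frac C\eta\Big(\pi_j+\frac1{1+r_j^2}\Big)\big((F_{j-1}')^2+\|\zeta_j\|^2\big).\tag{12}$$

Now $r_j+5T=F_{j-1}/\sigma_j$, and $F_j\ge F_{j-1}$. Hence $r_j\ge-4T$ implies $r_{j+1}\ge r_j+1$, so these indices contribute $O(1)$ to $\sum_j(1+r_j^2)^{-1}$. The other indices contribute at most $J/T^2\le1$.

Thus (11) and (12) give $\sum_j\sigma_j\Gamma_j\le C/\eta$. Convexity gives $F_j''-F_{j-1}''\le\Gamma_j$, and both Hessian bounds follow. ∎

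The next lemma checks that the hard problem belongs to the class.

**Lemma 5:** The absolute constants $C_0,C_1,C_2\ge1$ can be chosen so that all $f_i$ are jointly convex and Assumptions 2–4 hold with the above $m$ and any $L\ge C\eta^{-3}$.

*Proof:* See Appendix B, which uses Lemmas 4 and 7. ∎

A point that has not passed stage $j$ will be described by the open set
$$\Omega_j=\{z:\ v_j^\top z_j<(1-4\eta)b_j,\ \ \|z_l\|<\sigma_l/10\text{ for all }l>j\}.$$
Such points are far from optimal.

**Lemma 6:** If $z(x_1)\in\Omega_j$ with $j\le J-T$, then
$$f(x)-f^*\ge\frac{\sigma_j^2}{5600}\,(f(0)-f^*)>0.$$

*Proof:* Let $z^*$ minimize $m\|z\|^2+\Phi(z)$. We first show that $F_J(z^*)<0$. Until this is done, all quantities are evaluated at $z^*$.

Define $\mu_J=\sigma_J$ and $\mu_{j-1}=\sigma_{j-1}/T+(1-\pi_j)\mu_j$. By (4) and the chain rule, stationarity in block $j$ reads
$$2mz_j=\mu_j\,\mathbb E\big[(v_j-Sz_j/b_j)\mathbf 1_{g_j>F_{j-1}}\big].$$
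Therefore $z_j=\|z_j\|v_j$ and $2m\|z_j\|\ge\eta\mu_j\pi_j$. For every possible value of $S$, it follows that
$$g_j\le5T\sigma_j+\sigma_j-\eta\|z_j\|\le6T\sigma_j-100T^2\mu_j\pi_j.\tag{13}$$

Suppose that $F_J\ge0$. We prove by backward induction that
$$F_j\ge-T\sigma_{j+1}\quad\text{and}\quad\mu_j\ge\sigma_j/2\qquad(j=J,\dots,0).\tag{14}$$
This holds for $j=J$. Assume it for some $j\ge1$. If $\pi_j>0$, then $F_j$ is at most the right side of (13). Whether or not $\pi_j>0$, we obtain
$$\mu_j\pi_j\le\frac{7\sigma_j}{100T},\qquad \pi_j\le\frac1{7T}.$$
Hence $\mu_{j-1}\ge\sigma_{j-1}/T+\sigma_j/2-7\sigma_j/(100T)\ge\sigma_{j-1}/2$. If $F_{j-1}<-T\sigma_j$, then
$$F_j\le(1-\pi_j)F_{j-1}+6T\sigma_j\pi_j<-T\sigma_j+\sigma_j=-T\sigma_{j+1},$$
contrary to the hypothesis. This proves (14). But (14) fails at $j=0$, because $F_0=-T$. Thus $F_J<0$.

For every $l$ we now have $0>F_l\ge5T\sigma_l-2\eta\|z_l^*\|$, so $\|z_l^*\|\ge5T\sigma_l/(2\eta)$. Also, $\sigma_l\ge\sigma_j/4$ for $j<l\le j+T$. Summing over these $l$ gives
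$$m\|z-z^*\|^2\ge mT\Big(\frac{T\sigma_j}{2\eta}\Big)^2=\frac{T\sigma_j^2}{800}\qquad(z\in\Omega_j).$$

Finally, $f(0)=\Phi(0)\le F_J(0)-F_0\le7T$. Hence $\|z^*\|^2\le7T/m\le\varrho^2$, and so $z(Uz^*)=z^*$. Since $\|z(x_1)\|\le\|x_1\|$, equation (10) gives
$$f^*=m\|z^*\|^2+\Phi(z^*)\ge0,\qquad f(x)-f^*\ge m\|z(x_1)-z^*\|^2.$$
The claim follows from $0<f(0)-f^*\le7T$. ∎

We next show that the stages do not compete for the aggregate. Let $\mathcal E_j$ be the closed set on which
$$t_j\le4b_j,\qquad v_j^\top z_j\le(1-3\eta)b_j,\qquad\|e_{>j}\|\le\eta b_j/4.\tag{15}$$
The weight $\omega_j$ vanishes outside $\mathcal E_j$.

**Lemma 7:** If the last two inequalities in (15) hold, then $t_l>4b_l$ for all $l>j$. In particular, the sets $\mathcal E_j$ are pairwise disjoint.

*Proof:* Since $S\ge1-2\eta$, we have $F_j\ge5T\sigma_j+\eta b_j$. For $l>j$, this gives
$$t_l\ge F_j-5T\sigma_{j+1}\ge5\sigma_j+\eta b_j.$$
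On the other hand, $e_l=z_l$ whenever $\|z_l\|\ge\sigma_l/5$. Hence
$$4b_l\le4.8\sigma_l+4\|e_l\|<5\sigma_j+\eta b_j.\qquad∎$$

The following cancellation is the key step. On $\Omega_j$ the objective depends on $v_j$, but the oracle of agent 1 does not.

**Lemma 8:** For each $j$ there is a smooth map $\phi^{(j)}$, determined by $U_1,\dots,U_j$, $w_1,\dots,w_j$ and $v_1,\dots,v_{j-1}$, that equals $\phi_1$ on the open set $\{x_1:z(x_1)\in\Omega_j\}$.

*Proof:* Let $z\in\Omega_j$. Then $e_{>j}=0$, and the last two factors of $\omega_j$ equal 1. By Lemma 7, $\omega_l=0$ and $\Psi(\xi_l)=0$ for $l>j$. The numbers $t_1,\dots,t_j$ involve only $z_l$ and $v_l$ with $l<j$. After these substitutions, (5) is a smooth formula for $p$ that uses only the permitted data.

It remains to treat $\Phi-\sum_lh_l(p)$. At most one $\omega_l$ is nonzero, so (8) shows that $h_l(p)=0$ whenever $\omega_l=0$. We claim that
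$$h_j(p)=\sigma_jb_j\Psi\big((\tau_j+v_j^\top z_j)/b_j\big).\tag{16}$$

If $t_j\le3b_j$, then $\omega_j=1$ and $p=(b_jw_j,z_j,\tau_j)$. Since $\tau_j\ge-2b_j$, both cutoffs in (6) equal 1, and (16) holds.

If $t_j>3b_j$, then $\tau_j=t_j$ and the right side of (16) is zero. The left side can be nonzero only if $p=\omega_j(b_jw_j,z_j,t_j)$ and $\omega_jb_j\ge\frac45\beta_j$. But then $\omega_jt_j\ge2\beta_j$, so the factor $\Psi$ in (6) vanishes. This proves (16).

The function
$$t\mapsto t+b_j\Psi\big((t+v_j^\top z_j)/b_j\big)=\mathbb E\max\{t,\,Sb_j-v_j^\top z_j\}$$
is constant on $(-\infty,-b_j]$. Either $\tau_j=t_j$, or both numbers lie in this interval. Hence (16) gives $\sigma_jb_j\Psi(\xi_j)-h_j(p)=\sigma_j(\tau_j-t_j)$. Consequently,
$$\Phi-\sum_lh_l(p)=\sum_{l<j}\big[\sigma_lb_l\Psi(\xi_l)-h_l(p)\big]+\sigma_j(\tau_j-t_j).$$
The right side uses only the permitted data. Substituting these formulas in (9) defines $\phi^{(j)}$. ∎

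### B. Main Result

**Theorem 1:** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\mathcal G$ be connected, $d\ge6$ and $0<\varepsilon\le10^{-6}$. Put
$$T=\big\lfloor c_0\sqrt\kappa\,(Q\kappa)^{-10/(d-5)}\big\rfloor.$$
Then
$$R\ \ge\ 2\Delta\Big\lfloor\frac T8\min\Big\{T,\ \ln\frac1\varepsilon\Big\}\Big\rfloor.\tag{17}$$
This remains true if all local costs are required to be jointly convex.

*Proof:* Let $j_0$ be the floor in (17). We may assume $j_0\ge1$, so that $T\ge3$. Set
$$J=j_0+T,\qquad k=\lfloor d/2\rfloor-1,\qquad W=\lceil8Q\kappa\rceil,\qquad\theta=W^{-1/(k-1)}.$$
Then $4\le J\le T^2\le\kappa$. By Lemma 2 we can take $|\mathcal W|=W$. If $d$ is odd, append a zero coordinate to the aggregate.

Since $k-1\ge(d-5)/2$, we have $\theta^5\ge9^{-10}(Q\kappa)^{-10/(d-5)}$. Lemma 5 permits $L=\kappa m$ as soon as $\kappa\ge CT^2\theta^{-10}$. This holds when $c_0$ is small enough.

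Choose the following independently: the $v_j$, each uniformly from $\mathcal W$; the sequence $w_1,\dots,w_J$, uniformly without replacement; and $U$, uniformly among matrices with orthonormal columns. Take
$$n_1\ge kJ+400kJ\varrho^2W/\sigma_J^2.$$

Consider an algorithm that uses fewer than $2j_0\Delta$ rounds. Define a *simulated run* by changing two oracles.

- At times in $[(2j-2)\Delta,\,2j\Delta)$, with $j\ge1$, agent 1 is answered using $\phi^{(j)}$ in place of $\phi_1$.
- At times in $[(2j-1)\Delta,\,(2j+1)\Delta)$, with $j\ge0$, agent 2 is answered with the terms $h_l$, $l>j$, deleted from (7).

Call these intervals period $j$ of the respective agent. The remaining oracles contain no random data, and information needs $\Delta$ rounds to pass between agents 1 and 2. Induction on time therefore gives two facts about the simulated run.

- During its period $j$, the state of agent 1 is a function of the seed and of $U_{\le j},w_{\le j},v_{<j}$.
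- During its period $j$, the state of agent 2 is a function of the seed and of $U_{\le j},w_{\le j},v_{\le j}$.

Count the output of agent 1 as one more query. Call a query of agent 1 in period $j$ *bad* if $z(x_1)\notin\Omega_j$. Condition on the data that determine its queries in this period.

The inequality $v_j^\top z_j\ge(1-4\eta)b_j$ implies $\|z_j/b_j-v_j\|\le\sqrt{8\eta}<\theta/2$. At most one point of $\mathcal W$ satisfies this, so the probability is at most $1/W$.

Each column of $U_{>j}$ is uniform on the unit sphere of the orthogonal complement of $U_{\le j}$. Also, $z(x_1)=0$ when $\|x_1\|\ge2\varrho$. Hence
$$\mathbb E\sum_{l>j}\|z_l\|^2\le\frac{4kJ\varrho^2}{n_1-kJ}\le\frac{\sigma_J^2}{100W}.$$
By Markov's inequality, the probability that $\|z_l\|\ge\sigma_l/10$ for some $l>j$ is at most $1/W$. So each query of agent 1 is bad with conditional probability at most $2/W$.

Call a query of agent 2 in period $j$ *bad* if $\Lambda\tilde u$ lies in the support of some $h_l$ with $l>j$. By (8), the query is compatible with at most one point of $\mathcal W$. The conditional probability that this point is among $w_{j+1},\dots,w_J$ is at most $(J-j)/(W-j)\le J/W$.

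The number of queries in each period is fixed by the data on which we conditioned. The expected number of bad queries is therefore at most
$$\frac{2(Q+1)+QJ}{W}\le\frac{2QJ}W\le\frac14.$$

If no query is bad, each simulated function agrees with the true one near the point queried. The real and simulated runs then coincide, and the output satisfies $z(x_1)\in\Omega_j$ for some $j\le j_0$. Moreover,
$$\sigma_{j_0}^2\ge4^{-2j_0/T}\ge\varepsilon^{0.35}>5600\,\varepsilon.$$
By Lemma 6, the output misses the required accuracy. This happens with probability at least $3/4$ for the random problem, and hence with probability at least $3/4$ for some fixed problem. ∎

**Remark 1:** The nonlinearity of the aggregate is what makes this problem hard. If $\phi_1$ were affine, one call would reveal it. Agent 1 could then send it to agent 2, who would solve the problem alone and reply, for a total of $2\Delta$ rounds. The proof also covers oracles that return derivatives of all orders, and $n_1$ need only be polynomial in $d,Q,\kappa,1/\varepsilon$.

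**Remark 2:** Assumption 2 of [9] also asks that the gradient formula be Lipschitz when each agent uses its own estimate of the aggregate. Appendix B shows that our problem satisfies this with constant $O(L/\sigma_J)$, which is of order $L$ for fixed $\varepsilon$. Multiplying $\phi_1$ by $N$ then gives a problem satisfying Assumptions 2–4 of [9], with $L_1,L_2$ of order $L$ and $L_3=N$. Thus Theorem 1 at fixed accuracy holds in that narrower class too. The factor $\ln(1/\varepsilon)$ is claimed only under the assumptions stated here.

**Corollary 1:** Let $\kappa\ge C$, $e^{-\sqrt\kappa}\le\varepsilon\le10^{-6}$ and $d\ge6+\ln(Q\kappa)$. Then
$$R\ge c\,\Delta\sqrt\kappa\,\ln(1/\varepsilon).$$

*Proof:* Here $(Q\kappa)^{-10/(d-5)}\ge e^{-10}$, so $T\ge c\sqrt\kappa$. Apply Theorem 1. ∎

## IV. LIST-NES

We now show that a budget exponential in $d$ does save rounds. The method, called LIST-NES, uses the accelerated iteration of Lemma 3 with $\lambda=L/K$, where $1\le K\le\kappa$. It finds a point satisfying (2) in $O(\Delta)$ rounds. To do so, each agent simulates gradient descent for all discretized values of the aggregate and keeps a pruned list of the outcomes.

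Given $y$, the agents first compute
$$\bar u=u(y),\qquad\bar s=s(y),\qquad r=\|\nabla f(y)\|/\lambda.$$
This takes $3\Delta$ rounds. If $r=0$, they return $y$. Otherwise put $\delta=2^{-15}K^{-5}$ and $M=(13/\delta)^d$. By a common rule, they construct three objects:

- a $\delta r$-net $\mathcal U$ of the ball $B(\bar u,3r)$;
- a $\delta Lr$-net $\mathcal S$ of the ball $B(\bar s,6Lr)$;
- a partition of $B(0,3r)\subset\mathbb R^d$ into cells such that any $q,q'$ in one cell satisfy
$$\|q-q'\|\le\delta(\|q\|+r/N).\tag{18}$$

By Lemma 2, we can take $|\mathcal U|,|\mathcal S|\le M$. For the partition, treat $B(0,r/N)$ and each of the $\lceil\log_2 3N\rceil$ surrounding dyadic shells separately. This needs at most $M\log_2(12N)$ cells.

Define the local scores and their adjusted sum by
$$c_i(x_i,u)=f_i(x_i,u)+\bar s^\top\phi_i(x_i)+\frac\lambda2\|x_i-y_i\|^2,\qquad V(x,u)=\sum_ic_i(x_i,u)-\bar s^\top u.$$
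Agent $i$ starts with the list $X_i^0=\{y_i\}$. Given $X_i^t$, it forms the candidates
$$x_i-\frac1{2L}\big[\nabla_1f_i(x_i,u)+\nabla\phi_i(x_i)s+\lambda(x_i-y_i)\big],\qquad(x_i,u,s)\in X_i^t\times\mathcal U\times\mathcal S.\tag{19}$$
For each $u\in\mathcal U$ and each cell, it considers the candidates $x_i'$ for which $\phi_i(x_i')-\phi_i(y_i)$ lies in that cell. If there are any, it keeps one with the least score $c_i(x_i',u)$. The kept points form $X_i^{t+1}$. These steps use no communication.

After $I=\lceil2K\ln(64K^3)\rceil$ steps, each agent broadcasts $\phi_i(x_i)$ and $c_i(x_i,u)$ for all $x_i\in X_i^I$ and $u\in\mathcal U$. With a common tie-breaking rule, all agents solve the finite problem
$$\min\Big\{V(x,u):\ x\in\prod_iX_i^I,\ \ u\in\mathcal U,\ \ \|u(x)-u\|\le5\delta r\Big\}.\tag{20}$$
Each returns its own block of the solution.

### A. Auxiliary Results

Put $f_y(x)=f(x)+\frac\lambda2\|x-y\|^2$, and let $f_y^*$ be its minimum. This function is $\lambda$-strongly convex and $2L$-smooth, and $V(x,u(x))=f_y(x)$. With $\alpha=\|x-y\|/r$, strong convexity gives
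$$f_y(x)-f_y(y)\ge\lambda r^2(\alpha^2/2-\alpha).\tag{21}$$
Hence $f_y(y)-f_y^*\le\lambda r^2/2$. Also, $f_y(x)\le f_y(y)+\lambda r^2/2$ implies $\alpha\le3$.

We first bound the effect of rounding the aggregate.

**Lemma 9:** Let $u\in\mathcal U$ and $\|u(x)-u\|\le5\delta r$. If $f_y(x)$ or $V(x,u)$ is at most $f_y(y)+\lambda r^2/2$, then
$$|f_y(x)-V(x,u)|\le35\delta Lr^2.$$

*Proof:* The segment from $u$ to $u(x)$ lies in $B(\bar u,4r)$. On it, Assumption 3 gives $\|\nabla_2V\|=\|\nabla_2G-\bar s\|\le Lr(\alpha+4)$. Thus
$$|f_y(x)-V(x,u)|\le5\delta Lr^2(\alpha+4).$$
By (21), $\alpha^2/2-\alpha\le1/2+5\delta K(\alpha+4)$. Since $\delta K\le2^{-15}$, this forces $\alpha\le3$. ∎

Next we show that independent pruning always leaves a good joint choice.

**Lemma 10:** The procedure returns a point satisfying (2) in at most $4\Delta$ rounds. Including a gradient evaluation at that point, it uses at most $(2K)^{100d}\log_2(12N)$ calls per agent.

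*Proof:* Put
$$B_t=\Big(1-\frac1{2K}\Big)^t\big(f_y(y)-f_y^*\big)+142K\delta Lr^2.$$
Then $f_y^*+B_t\le f_y(y)+\lambda r^2/2$ and $B_{t+1}=(1-\frac1{2K})B_t+71\delta Lr^2$. We prove by induction that some $x\in\prod_iX_i^t$ satisfies $f_y(x)\le f_y^*+B_t$. For $t=0$, take $x=y$.

Let $x$ be such a point at step $t$. By (21), $\|x-y\|\le3r$. The map $u(\cdot)$ is 1-Lipschitz by Assumption 4. Hence $\|u(x)-\bar u\|\le3r$ and $\|s(x)-\bar s\|\le6Lr$. Consider the candidates (19) formed from $x$ and from the net points nearest to $u(x)$ and $s(x)$.

By Assumption 3, the function $G(\cdot,u)-G(\cdot,u')$ is $L\|u-u'\|$-Lipschitz. Thus $\nabla_1G$ is $L$-Lipschitz in $u$. Our candidates therefore form the point
$$x^+=x-\frac{\nabla f_y(x)+e}{2L},\qquad\|e\|\le2\delta Lr.$$
Smoothness and strong convexity give
$$f_y(x^+)\le f_y(x)-\frac{\|\nabla f_y(x)\|^2-\|e\|^2}{4L}\le f_y^*+B_{t+1}-70\delta Lr^2.$$

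In particular, $\|x^+-y\|\le3r$. The vectors $q_i=\phi_i(x_i^+)-\phi_i(y_i)$ then satisfy $\sum_i\|q_i\|\le3r$, by Assumption 4 and the Cauchy–Schwarz inequality. Choose $u\in\mathcal U$ within $\delta r$ of $u(x^+)$. Let $x_i'$ be the point that agent $i$ keeps for this $u$ and the cell of $q_i$.

By (18), $\|u(x')-u(x^+)\|\le4\delta r$, so $\|u(x')-u\|\le5\delta r$. The pruning rule and Lemma 9 give
$$V(x',u)\le V(x^+,u)\le f_y^*+B_{t+1}-35\delta Lr^2.\tag{22}$$
A second use of Lemma 9 gives $f_y(x')\le f_y^*+B_{t+1}$. This completes the induction.

At the last step, $(x',u)$ is feasible for (20). By (22) and Lemma 9, the returned point $\hat x$ satisfies
$$f_y(\hat x)-f_y^*\le B_I\le\frac{Lr^2}{64K^4}.$$
Hence $\|\nabla f_y(\hat x)\|\le\sqrt{4LB_I}\le\lambda r/(4K)$. On the other hand,
$$\lambda r=\|\nabla f_y(y)\|\le\|\nabla f_y(\hat x)\|+2L\|\hat x-y\|,$$
so $\|\hat x-y\|\ge3r/(8K)$. These two bounds imply (2).

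The final broadcast adds $\Delta$ rounds to the initial $3\Delta$. Each list has at most $M^2\log_2(12N)$ entries, so one step needs at most $2M^5\log_2(12N)$ calls. The gradients at $y$ and $\hat x$ need four further calls. The stated total follows from $I\le10K^2$ and $M\le(2^{19}K^5)^d$. ∎

### B. Main Result

**Theorem 2:** Let $0<\varepsilon<1$, $n_\varepsilon=\lceil\log_2(1/\varepsilon)\rceil$ and $Q_0=16\kappa\,n_\varepsilon^2\log_2^2(12N)$. Under Assumptions 1–4, for every $d\ge1$:

1. If $Q\ge16n_\varepsilon\sqrt\kappa$, then $R\le24\Delta n_\varepsilon\sqrt\kappa$.
2. If $Q\ge Q_0$, then $R\le24\Delta n_\varepsilon\big\lceil\sqrt\kappa\,Q^{-1/(400d)}\big\rceil$.

Both bounds are attained by deterministic algorithms.

*Proof:* Run the iteration of Lemma 3 for $\lceil\sqrt{8\kappa/K}\rceil\le4\sqrt\kappa$ steps. Repeat this $n_\varepsilon$ times, each time restarting from the last point. The result has relative accuracy $\varepsilon$.

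For the first claim, take $K=1$. By smoothness, the gradient step $x=y-\nabla f(y)/L$ satisfies (2). Each iteration then needs four calls per agent and $4\Delta$ rounds. This is a form of Nesterov's method with exact sums.

For the second claim, put $K=\min\{\kappa,\frac12Q^{1/(200d)}\}$. Then
$$\big\lceil\sqrt{8\kappa/K}\big\rceil\le4\big\lceil\sqrt\kappa\,Q^{-1/(400d)}\big\rceil.$$
If $K<1$, the preceding method already meets the bound. Otherwise use the list procedure. Each iteration takes at most $6\Delta$ rounds, including the gradient at the new point. By Lemma 10, the total number of calls per agent is at most
$$4n_\varepsilon\sqrt\kappa\,\sqrt Q\,\log_2(12N)=\sqrt{Q_0Q}\le Q.\qquad∎$$

**Remark 3:** The first claim is the classical accelerated rate. It shows that Corollary 1 is tight up to an absolute constant. The second claim uses long messages and does not count the arithmetic needed for (20). Its purpose is to show that the factor $Q^{-O(1/d)}$ in Theorem 1 cannot be removed.

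**Corollary 2:** Let $\varepsilon\le10^{-6}$.

1. Suppose that $d\ge6$, $Q\ge Q_0$, and the number $T$ of Theorem 1 is at least $\ln(1/\varepsilon)$. Then
$$c\,\Delta\sqrt\kappa\,Q^{-120/d}\ln\frac1\varepsilon\ \le\ R\ \le\ C\,\Delta\sqrt\kappa\,Q^{-1/(400d)}\ln\frac1\varepsilon.$$
2. Fix $\mathcal G$, $\varepsilon$ and $a>1$. Let $Q=\lceil\kappa^a\rceil$ and $d=d(\kappa)$. As $\kappa\to\infty$,
$$R=o(\sqrt\kappa)\quad\text{if and only if}\quad d=o(\log\kappa).$$

*Proof:* In the first case $Q\ge\kappa$, so $(Q\kappa)^{-10/(d-5)}\ge Q^{-120/d}$. Also, $\sqrt\kappa\,Q^{-1/(400d)}\ge T\ge1$. Now apply Theorems 1 and 2.

In the second case, $Q\ge Q_0$ for large $\kappa$. If $d=o(\log\kappa)$, then $Q^{-1/(400d)}\to0$, and Theorem 2 gives $R=o(\sqrt\kappa)$. Otherwise $d/\log\kappa$ stays bounded away from zero along a subsequence. Along it, $T/\sqrt\kappa$ stays bounded away from zero, and so does $R/\sqrt\kappa$ by Theorem 1. ∎

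The method of this section is summarized below.

> **Algorithm 1: LIST-NES**
>
> **Input:** $K\in[1,\kappa]$ and $\varepsilon$. Set $\lambda=L/K$ and $x=0$.
>
> Repeat $n_\varepsilon$ times:
> 1. Set $x^0=v^0=x$.
> 2. For $k=1,\dots,\lceil\sqrt{8\kappa/K}\rceil$: form $y^k$ as in Lemma 3, build the local lists by (19), obtain $x^k$ from (20), and update $v^k$.
> 3. Replace $x$ by the last iterate.
>
> **Output:** $x$.

## V. Conclusion

A budget of $Q$ local oracle calls saves a factor $Q^{\Theta(1/d)}$ in rounds over Nesterov's method, in the range of Corollary 2. For polynomial budgets, a nonlinear aggregate of dimension of order $\log\kappa$ already makes the problem as hard as an aggregate of unlimited dimension. Randomization and long messages do not change this.

Two questions remain open here. One is the exact constant in the exponent. The other concerns large networks in which every agent has a vanishing influence on the aggregate, since our hard problem concentrates that influence in one agent.

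## VI. Appendix

### A. Proof of Lemma 3

Put $g=\nabla f(x^k)$. Squaring (2) gives $\|g\|^2\le2\lambda g^\top(y^k-x^k)$. Let $x^*$ be the minimizer of $f$, and define
$$P_k=A_k(f(x^k)-f^*)+\tfrac12\|v^k-x^*\|^2.$$
By convexity and $A_k=A_{k-1}+a_k$,
$$\begin{aligned}P_k-P_{k-1}&\le g^\top\big[A_{k-1}(x^k-x^{k-1})+a_k(x^k-v^{k-1})\big]+\tfrac12a_k^2\|g\|^2\\&=A_kg^\top(x^k-y^k)+\tfrac12a_k^2\|g\|^2\\&\le\tfrac12(a_k^2-A_k/\lambda)\|g\|^2\le0.\end{aligned}$$
Hence
$$f(x^k)-f^*\le\frac{2\lambda\|x^0-x^*\|^2}{k^2}\le\frac{4\lambda}{mk^2}\,(f(x^0)-f^*).\qquad∎$$

### B. Proof of Lemma 5

*Derivatives of $p$.* The $j$th summand of (5) is $b_jH(z_j/b_j,\,t_j/b_j,\,e_{>j}/b_j)$, where
$$H(y,t,e)=\chi(t-3)\,\chi\big(4+(v_j^\top y-1)/\eta\big)\,\chi\big(16\|e\|^2/\eta^2\big)\,(w_j,y,\gamma(t)).$$
On $\mathcal E_j$, the arguments satisfy $\|y\|\le1$, $t\le4$ and $\|e\|\le\eta/4$. There $H=O(1)$, $DH=O(\eta^{-1})$ and $D^2H=O(\eta^{-2})$. For $t<-2$, the function $H$ is locally independent of $t$. So every coordinate of $\bar y$ that contributes in Lemma 1 is bounded.

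The maps $b_j,z_j,t_j,e_{>j}$ have first derivatives $O(1)$ and second derivatives $O(1/(\eta\sigma_J))$. For $t_j$ this is Lemma 4. For $e_{>j}$ it holds because the map acts on each block separately. The sets $\mathcal E_j$ are closed and disjoint by Lemma 7, so Lemma 1 gives
$$\|Dp\|=O(\eta^{-1}),\qquad\|D^2p\|=O(\eta^{-2}/\sigma_J).\tag{23}$$

*Convexity of $h$.* Regard $\sigma_j$ in (6) as a variable $\sigma>0$, and write $h_j(q)=\sigma_j\hat h_j(\sigma_j,q)$. The function $\hat h_j$ is positively homogeneous of degree one in $(\sigma,q)$. On its support, $\|a\|\le1.2\beta_j$ and $|\tau|\le3\beta_j$, so $\|(\sigma,q)\|\le4\beta_j$. Since $\theta^{-2}$ and $\Psi''$ are $O(\eta^{-1})$, Lemma 1 gives
$$\|\nabla\hat h_j\|\le\frac C\eta,\qquad\|\nabla^2\hat h_j\|\le\frac{C_0}{\eta\|(\sigma,q)\|}$$
for an absolute constant $C_0$. This is the constant used in (7).

By homogeneity, $\nabla^2\hat h_j$ annihilates the vector $(\sigma,q)$. The Hessian of the norm $\|(\sigma,q)\|$ is the projection orthogonal to this vector, divided by its length. Restricting to the $q$ variables therefore gives
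$$\nabla^2h_j(q)\succeq-C_0\eta^{-1}\,\nabla_q^2\Big[\sigma_j\sqrt{\sigma_j^2+\|q\|^2}\Big].$$

The Hessian of $q\mapsto\sigma\sqrt{\sigma^2+\|q\|^2}$ has tangential eigenvalue $\nu$ and radial eigenvalue $\nu^3$, where $\nu=\sigma/\sqrt{\sigma^2+\|q\|^2}$. Both are nondecreasing in $\sigma$, and $\sigma_j\le1$. Since the $h_j$ have disjoint supports, $h$ is convex, and
$$\|\nabla h\|+\|\nabla^2h\|=O(\eta^{-1}).\tag{24}$$
Thus all $f_i$ are jointly convex.

*The assumptions.* By (23), (24) and Lemma 4, the map $z\mapsto(p,\eta[\Phi-h(p)])$ has first derivative $O(\eta^{-1})$ and second derivative $O(\eta^{-2}/\sigma_J)$. The map $z(x_1)$ has first derivative $O(1)$ and second derivative $O(1/\varrho)$. A large enough $C_1$ therefore makes $\phi_1$ 1-Lipschitz, which gives Assumption 4.

The map $\nabla_2G=(\Lambda\nabla h(\Lambda\tilde u),\,\Lambda/\eta)$ is independent of $x$ and is $O(\eta^{-3})$-Lipschitz. This gives Assumption 3.

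By (10) and Lemma 4, the eigenvalues of $\nabla^2f$ lie between $2m-C/\varrho$ and $C/\eta$. A large enough $C_2$ gives Assumption 2.

Finally, $\nabla\phi_1$ is $O(\eta^{-1}/\sigma_J)$-Lipschitz and $\|\nabla_2G\|=O(\eta^{-2})$. Hence the map $(x,u)\mapsto\nabla_1G(x,u)+\nabla u(x)\nabla_2G(x,u)$ is $O(L/\sigma_J)$-Lipschitz. Only the cost of agent 2 depends on the aggregate, so this is the bound used in Remark 2. ∎
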